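# A Short Proof of the AR(2) Decomposition Theorem and Its Correct Rate of Convergence

Claude

*Autonomous unpublished manuscript*

*Abstract:* The AR(2) decomposition theorem of Gao, Shen, Shahbaba, Fortin and Ombao makes two assertions. Every continuous spectrum is a limit of spectra of mixtures of $J$ independent AR(2) processes, one per frequency band. For a Lipschitz spectrum and equal bands, the uniform error is $O(J^{-1})$. We treat both through one classical identity: the AR(2) spectrum is the Poisson kernel of the Chebyshev polynomials of the second kind. The first assertion then follows from a Riemann sum, even in the uniform norm. The second is false as stated. We give it a short proof for strictly positive spectra, and we show that it fails for every other non-zero Lipschitz spectrum. Without positivity, the best possible general bound is $O(J^{-1}\log^2J)$.

*Key words and phrases:* Autoregressive mixture; Poisson kernel; positive quadrature; spectral approximation.

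## 1. Introduction

This paper aims to explain, as simply as possible, why mixtures of AR(2) processes can reproduce an arbitrary spectrum, and how accurately they do so. Gao et al. (2020) represent brain signals by latent AR(2) sources, each attached to a frequency band. They justify this choice by a decomposition theorem, their Theorem 2. With $f_Y$ the target spectrum and $\mathcal F_J$ the class of mixture spectra over $J$ bands, it asserts the following.

**(I)** If $f_Y$ is continuous and the largest band width tends to zero, then $\inf_{g\in\mathcal F_J}\|f_Y-g\|_2\to0$.

**(II)** If $f_Y$ is Lipschitz and the bands have equal width, then $\inf_{g\in\mathcal F_J}\|f_Y-g\|_\infty<CJ^{-1}$ for some $C$ and all large $J$.

In later work, Granados-Garcia et al. (2021) built a Bayesian spectral estimator from the same kernels, motivating it by factoring a long autoregression into terms of order one and two. However, a factorization gives a product of spectra, whereas a mixture requires a sum. Recently, Soto-Vásquez et al. (2026) decomposed ARMA spectra exactly into sums indexed by the autoregressive roots. Their terms can be negative, so they need not be spectra. The non-negativity of the weights is thus the main difficulty.

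To deal with it, we give all sources a common modulus and regard the mixture as a discretized integral operator that is both positive and diagonal. Our contributions are these: (1) We prove (I) in a few lines, in the uniform norm and for arbitrary prescribed phases. (2) We prove (II) for strictly positive spectra, and allow unequal bands. (3) We show that (II) fails whenever $f_Y\not\equiv0$ has a zero, so our proof covers every case in which the theorem is true. (4) We find the sharp bound that holds for all Lipschitz spectra.

## 2. AR(2) Mixtures

This section fixes the approximating class and derives the identity on which the proofs rest.

### 2.1 Mixtures over frequency bands

Let $0=\omega_0<\dots<\omega_J=1/2$ and $\xi=\max_j(\omega_j-\omega_{j-1})$. Take independent causal AR(2) processes $S_t^{(1)},\dots,S_t^{(J)}$ of unit variance, whose autoregressive polynomials have roots $\rho_j\exp(\pm2\pi i\psi^{(j)})$ with $\rho_j>1$ and $\psi^{(j)}\in[\omega_{j-1},\omega_j)$. The class $\mathcal F_J$ consists of the spectra of all sums $\sum_ja_jS_t^{(j)}$ with $a_j\ge0$.

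Spectra of real series are even, so we work on $[0,\pi]$, in radians. Put
$$f(\theta)=f_Y\Big(\frac{\theta}{2\pi}\Big),\quad I_j=[2\pi\omega_{j-1},2\pi\omega_j),\quad \psi_j=2\pi\psi^{(j)},\quad r_j=\rho_j^{-1},\quad\delta=2\pi\xi .$$
The spectrum of $S_t^{(j)}$ is a positive multiple of $K_{r_j}(\cdot,\psi_j)$, where
$$K_r(\theta,\psi)=\frac{1-r^2}{|1-re^{i(\theta-\psi)}|^2\,|1-re^{i(\theta+\psi)}|^2}.$$
Spectra of independent processes add, and therefore
$$\mathcal F_J=\Big\{\sum_{j=1}^Jb_jK_{r_j}(\cdot,\psi_j):\ b_j\ge0,\ 0<r_j<1,\ \psi_j\in I_j\Big\}.\tag{2.1}$$

### 2.2 The AR(2) spectrum as a Poisson kernel

Let $U_k(\theta)=\sin((k+1)\theta)/\sin\theta$ for $k\ge0$. This is a cosine polynomial of degree $k$ with $|U_k|\le k+1$. The $U_k$ are orthonormal for the probability measure $d\mu=(2/\pi)\sin^2\psi\,d\psi$ on $[0,\pi]$. The ordinary Poisson kernel is
$$P_r(s)=\frac{1-r^2}{|1-re^{is}|^2}=1+2\sum_{k\ge1}r^k\cos ks .$$
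Compute $P_r(\theta-\psi)-P_r(\theta+\psi)$ from each of these two expressions and divide by $4r\sin\theta\sin\psi$. The result, extended to the endpoints by continuity, is
$$K_r(\theta,\psi)=\sum_{k\ge0}r^kU_k(\theta)U_k(\psi).\tag{2.2}$$
Hence the positive operator $T_ru(\theta)=\int K_r(\theta,\psi)u(\psi)\,d\mu(\psi)$ satisfies
$$T_rU_k=r^kU_k,\qquad\text{and in particular}\quad T_r1=1.\tag{2.3}$$

For $\theta,\psi\in[0,\pi]$, taking imaginary parts gives $|1-re^{i(\theta+\psi)}|=|e^{-i\psi}-re^{i\theta}|\ge\sin\psi$. Thus $K_r(\theta,\psi)\sin^2\psi\le P_r(\theta-\psi)$. Since $T_r1=1$, every continuous $u$ satisfies
$$|T_ru(\theta)-u(\theta)|\le\frac2\pi\int_0^\pi|u(\psi)-u(\theta)|\,P_r(\theta-\psi)\,d\psi.\tag{2.4}$$

## 3. Theory

Our first result is the decomposition theorem in corrected form. Prescribe any phases $\psi_j\in I_j$. Let $\mathcal F_J^0\subset\mathcal F_J$ consist of the mixtures with these phases and with $r_1=\dots=r_J$. Write
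$$D_J=\inf_{g\in\mathcal F_J}\|f-g\|_\infty\ \le\ D_J^0=\inf_{g\in\mathcal F^0_J}\|f-g\|_\infty .$$

**Theorem 1.** *Let $f_Y$ be the continuous spectrum of a weakly stationary series, and suppose that $\xi\to0$ as $J\to\infty$.*

*(a) $D_J^0\to0$.*

*(b) If $f_Y$ is Lipschitz and strictly positive, then $D_J^0\le C\xi$ for all large $J$.*

*(c) If $f_Y$ is Lipschitz, then $D_J^0\le C\xi\log^2(1/\xi)$ for all large $J$.*

*The constant $C$ depends only on $f_Y$.*

Part (a) contains (I). Part (b), with $\xi=1/(2J)$, is (II) for positive spectra. In (a) and (c) the mixture is a discretization of $T_r$ applied to $f$, or to a polynomial $p$ close to $f$. In (b) we apply $T_r$ to $T_r^{-1}p$ instead, which removes the smoothing bias. Positivity of $f$ serves only to ensure that $T_r^{-1}p\ge0$. Section S1 of the Supplementary File contains the proof.

The next result shows that the added hypothesis in (b) cannot be avoided, even when all phases and moduli are chosen freely.

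**Theorem 2.** *Let $\omega_k=k/(2J)$ for $k=0,\dots,J$.*

*(a) If $f_Y\not\equiv0$ is Lipschitz and has a zero, then $D_J\ge cJ^{-1}\log J$ for some $c>0$ and all large $J$.*

*(b) If $f_Y(\omega)=|\cos2\pi\omega|$, then $D_J\ge cJ^{-1}\log^2J$ for some $c>0$ and all large $J$.*

Consequently, **(II) holds for a non-zero Lipschitz spectrum if and only if that spectrum is strictly positive**, and Theorem 1(c) is sharp. For example, (II) fails for differenced white noise, whose spectrum is proportional to $\sin^2\pi\omega$. Theorem 2 is proved in Section S2, after a short elementary counterexample to (II). It is not used in the proof of Theorem 1.

## 4. A Comparison to Existing Arguments

Theorem 1 goes beyond the statement of Gao et al. (2020) in three respects. First, convergence is uniform for every continuous spectrum. Second, one common modulus suffices, whatever the phases. Third, the rates do not require equal bands.

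The proof needs no intermediate autoregression of high order and no factorization. Part (a) uses only (2.4) and a Riemann sum. For equal bands and midpoint phases, which suffice for (II), the only approximation theorem quoted in (b) is Jackson's. The original proof appears in a supplement that we were unable to consult, so we do not compare the two line by line or locate the step at which (II) breaks down. Its authors relate their rate to Jackson-type bounds for Fourier series. Such bounds allow coefficients of both signs, and Theorem 2 shows that they do not carry over to (2.1) in general.

The ingredients have a history. Identity (2.2) is a special case of the classical ultraspherical Poisson kernel (see Muckenhoupt and Stein, 1965). Inverting a kernel on polynomials and then applying quadrature is a known technique for networks with signed weights (Mhaskar, Narcowich and Ward, 1999). Positive quadrature at scattered nodes is obtained by duality in Mhaskar, Narcowich and Ward (2001), and we reprove the one-dimensional case. Correcting a mixing density to reduce bias while keeping it non-negative is familiar from Kruijer, Rousseau and van der Vaart (2010). The removal of nearby poles in Section S2 is a standard device of rational approximation.

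## 5. Concluding remarks

The qualitative justification of AR(2) mixtures is sound and has a very short proof. The rate $J^{-1}$ is also valid for any Lipschitz spectrum that includes a white noise component. It fails at a spectral zero because AR(2) peaks have heavy tails. The peaks must have width at least of order $J^{-1}\log J$ to add up to a smooth curve, and they then leak power of that order into the zero. The separate consistency theorem of Gao et al. (2020) for maximum likelihood is not considered here.

## Supplementary File

Throughout, $C$ is a constant that may change from line to line and depends at most on $f$.

### S1. Proof of Theorem 1

**Proof of (a).** The kernel $P_r$ has integral $2\pi$ over $[-\pi,\pi]$. As $r\uparrow1$, it tends to zero uniformly outside any neighborhood of $0$ in that interval. So (2.4) and the uniform continuity of $f$ give $\|T_rf-f\|_\infty\to0$.

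Now fix $r$, and put $b_j=\int_{I_j}f\,d\mu\ge0$ and $g=\sum_jb_jK_r(\cdot,\psi_j)\in\mathcal F_J^0$. Then
$$\|g-T_rf\|_\infty\le\|f\|_\infty\sup_{\theta,\ |\psi-\psi'|\le\delta}|K_r(\theta,\psi)-K_r(\theta,\psi')|,$$
which tends to zero with $\delta$ because $K_r$ is uniformly continuous. Hence $\limsup_JD_J^0\le\|T_rf-f\|_\infty$. Let $r\uparrow1$. $\square$

For the rates we quote three textbook facts. The first two are in DeVore and Lorentz (1993, Chapters 7 and 4).

- *Jackson's theorem.* If $f$ is $L$-Lipschitz on $[0,\pi]$ and $n\ge1$, there is a cosine polynomial $p$ of degree at most $n$ with $\|f-p\|_\infty\le CL/n$. It is the convolution of the even periodic extension of $f$ with a probability density, so also $\min f\le p\le\max f$ and $|p'|\le L$.
- *Bernstein's inequality.* A cosine polynomial $q$ of degree at most $d$ satisfies $\int_0^\pi|q'|\le d\int_0^\pi|q|$.
- *Farkas' lemma.* On a finite-dimensional real vector space, a linear functional that is non-negative wherever finitely many given linear functionals are all non-negative is a non-negative combination of them.

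Let $J$ be large, and set
$$N=\lfloor1/(4\delta)\rfloor-1,\qquad h=4N^{-1}\log N,\qquad r=e^{-h}.$$
Then $N$ is of order $1/\xi$, and $r^N=N^{-4}$.

**Lemma 1.** *If $u\ge0$ is a cosine polynomial of degree at most $N$, then some $g\in\mathcal F_J^0$ satisfies $\|g-T_ru\|_\infty\le C\|u\|_\infty/N$.*

*Proof.* We first find weights $w_j\ge0$ such that
$$\int v\,d\mu=\sum_jw_jv(\psi_j)\quad\text{for all cosine polynomials $v$ of degree at most }2N.\tag{S.1}$$
For equal bands and midpoint phases, the midpoint rule gives $w_j=(2/J)\sin^2\psi_j$.

In general, suppose that $v(\psi_j)\ge0$ for all $j$, and put $q(\psi)=v(\psi)\sin^2\psi$. On $I_j$, the negative part $q^-$ is at most $\int_{I_j}|q'|$. By Bernstein's inequality,
$$\int_0^\pi q^-\le\delta\int_0^\pi|q'|\le\delta(2N+2)\int_0^\pi|q|\le\frac12\int_0^\pi|q| .$$
Hence $\int v\,d\mu\ge0$, and Farkas' lemma gives (S.1). Taking $v=1$ shows that $\sum_jw_j=1$.

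Now let $g=\sum_jw_ju(\psi_j)K_r(\cdot,\psi_j)\in\mathcal F^0_J$. By (2.2),
$$g=\sum_{k\ge0}r^kU_k\sum_jw_ju(\psi_j)U_k(\psi_j).$$
By (S.1), the terms with $k\le N$ add up to exactly $T_ru$. Since $h\ge1/N$, the sum of the remaining terms is bounded in absolute value by
$$\|u\|_\infty\sum_{k>N}(k+1)^2r^k\le\|u\|_\infty N^{-4}\sum_{m\ge1}(N+1+m)^2e^{-m/N}\le C\|u\|_\infty/N.\qquad\square$$

Let $p=\sum_{k=0}^nc_k\cos k\theta$ be Jackson's polynomial for $f$ with $n=\lfloor N/16\rfloor$. Then $\|f-p\|_\infty\le C/N$ and $e^{hn}\le N^{1/4}$.

**Proof of (b).** For $k\ge1$ we have $2\cos k\theta=U_k-U_{k-2}$, where $U_{-1}=0$. By (2.3), the polynomial
$$u=c_0+\frac12\sum_{k=1}^nc_k\big(e^{hk}U_k-e^{h(k-2)}U_{k-2}\big)$$
satisfies $T_ru=p$. Moreover,
$$u-p=\sum_{k=1}^nc_k\Big[(e^{hk}-1)\cos k\theta+\tfrac12e^{hk}(1-e^{-2h})U_{k-2}\Big],$$
and the bracket is at most $2hke^{hk}$ in absolute value. Parseval's identity for $p'$ gives $\sum k^2c_k^2\le2L^2$. By the Cauchy–Schwarz inequality,
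$$\|u-p\|_\infty\le2hN^{1/4}\sqrt{2n}\,L\le3LN^{-1/4}\log N\longrightarrow0 .$$
Since $p\ge\min f>0$, we have $0\le u\le2\|f\|_\infty$ for large $J$. Lemma 1 then gives $g\in\mathcal F^0_J$ with $\|g-p\|_\infty\le C/N$. Hence $\|g-f\|_\infty\le C\xi$. $\square$

**Proof of (c).** Apply Lemma 1 to $u=p\ge0$. We have $P_r(s)=\sinh h/(\cosh h-\cos s)\le Ch/(h^2+s^2)$ for $|s|\le\pi$, so (2.4) gives
$$\|T_rp-p\|_\infty\le C\int_0^\pi\frac{hs\,ds}{h^2+s^2}\le Ch\log(1/h)\le CN^{-1}\log^2N .$$
The other two errors, $\|g-T_rp\|_\infty$ and $\|p-f\|_\infty$, are at most $C/N$. $\square$

### S2. Proof of Theorem 2

Put $x=\cos\theta$ and $F(x)=f(\theta)$. For any $r=e^{-h}\in(0,1)$, the denominator of $K_r(\theta,\psi)$ is $4r^2$ times
$$\{\cosh h-\cos(\theta-\psi)\}\{\cosh h-\cos(\theta+\psi)\}=|x-z|^2,\qquad z=\cosh h\cos\psi+i\sinh h\sin\psi .$$
Both factors on the left are positive and increase with $h$. So every $g\in\mathcal F_J$ is a rational function of $x$,
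$$g=\sum_jg_j,\qquad g_j(x)=\frac{\gamma_j}{(x-z_j)(x-\bar z_j)},\qquad\gamma_j\ge0,\quad\operatorname{Im}z_j\ge0,\quad z_j\notin[-1,1],$$
and comparison with $h=0$ gives
$$|x-z_j|\ge|x-\cos\psi_j|\qquad(-1\le x\le1).\tag{S.2}$$

Let $\epsilon=\|F-g\|_\infty$ on $[-1,1]$, and let $F(x_0)=0$. Then $\sum_jg_j(x_0)\le\epsilon$. From $|x_0-z_j|^2\le2|x-z_j|^2+2(x-x_0)^2$ we obtain, for $x\in[-1,1]\setminus\{x_0\}$,
$$\frac{g_j(x)}{(x-x_0)^2}\le2g_j(x_0)\Big\{\frac1{(x-x_0)^2}+\frac1{|x-z_j|^2}\Big\}.\tag{S.3}$$

**An elementary counterexample to (II).** Take $F(x)=|x|$ and $x_0=0$. Let $E$ be the set of $x\in[1/J,1/2]$ at distance at least $1/(12J)$ from every $\cos\psi_j$. An interval $[k/J,(k+1)/J]\subset[1/J,1/2]$ corresponds to an arc shorter than $\pi/J$, so it contains at most two of the points $\cos\psi_j$. At least half of it therefore lies in $E$. Using $F\le g+\epsilon$, (S.2) and (S.3), we get
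$$\frac12\sum_{k=2}^{\lfloor J/2\rfloor}\frac1k\le\int_E\frac{F(x)}{x^2}\,dx\le\epsilon J+2\epsilon(J+24J)=51J\epsilon .$$
Thus $JD_J\to\infty$, and (II) is false.

**The general case.** Choose $A=[-\kappa,\kappa]$ with $0<\kappa<1$ and $\int_AF>0$. Both $F$ and $\arccos$ are Lipschitz on a neighborhood of $A$. We may assume that $\epsilon\le J^{-1/2}$, since otherwise both lower bounds hold for large $J$.

Put $\ell=\lambda J^{-1}\log J$, with $\lambda>0$ chosen below. Call $j$ *narrow* if $\operatorname{dist}(z_j,A)<\ell/2$. For non-real $z_j$, which includes every narrow $j$ when $J$ is large, define
$$m_j=\int_{\mathbb R}g_j=2\pi i\operatorname{Res}_{z_j}g_j\ge0 .$$

**Lemma 2.** *There is $\lambda>0$, depending only on $\kappa$, such that $\sum_{j\ \mathrm{narrow}}m_j\le CJ^{-1/16}$ for all large $J$.*

*Proof.* Fix $a\in A$. Call $j$ *near* if $|z_j-a|<4\ell$, and let $\nu$ be the number of near indices. By (S.2), their phases lie in an interval of length $O(\ell)$. There is one phase per band, so $\nu\le C_0\ell J+2$ with $C_0$ depending only on $\kappa$. Take $\lambda=1/(32C_0\log28)$, so that $28^{2\nu}\le CJ^{1/16}$. Set
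$$\Pi(\zeta)=\prod_{j\ \mathrm{near}}\frac{(\zeta-z_j)(\zeta-\bar z_j)}{(7\ell)^2},\qquad H(\zeta)=\Pi(\zeta)\{g(\zeta)-F(a)\}.$$
The function $H$ is holomorphic for $|\zeta-a|<4\ell$.

On the disc $|\zeta-a|\le3\ell$, each factor of $\Pi$ has modulus at most one. Since $\gamma_j=g_j(a)|a-z_j|^2$, a near index gives $|\Pi g_j|\le g_j(a)$ there. For any other index, both $|\zeta-z_j|$ and $|\zeta-\bar z_j|$ are at least $|a-z_j|/4$, so $|\Pi g_j|\le16g_j(a)$. Hence $|H|\le16g(a)+F(a)\le C$ on this disc. On its real diameter, $|H|\le\epsilon+C\ell\le CJ^{-1/2}$.

Apply the two-constants theorem (Ransford, 1995, Section 4.3), that is, the maximum principle for $\log|H|$, to the upper half of the disc. It gives $|H(\zeta)|\le CJ^{-\alpha/2}$, where
$$\alpha=1-\frac2\pi\arg\frac{1+s}{1-s},\qquad s=\frac{\zeta-a}{3\ell},$$
is the harmonic measure of the diameter. For $|s|\le2/3$ the argument is at most $\arctan(12/5)<3\pi/8$, so $\alpha\ge1/4$. Therefore
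$$|H(\zeta)|\le CJ^{-1/8}\qquad(|\zeta-a|\le2\ell,\ \operatorname{Im}\zeta\ge0).$$

By Chebyshev's theorem, a monic polynomial of degree $\nu$ has modulus at least $(\ell/4)^\nu$ somewhere on any interval of length $\ell$. So we may choose $R\in[\ell,2\ell]$ with $\prod_{j\ \mathrm{near}}\big|R-|z_j-a|\big|\ge(\ell/4)^\nu$. Then $|\Pi|\ge28^{-2\nu}$ on the circle $|\zeta-a|=R$.

Let $\Gamma$ be the boundary of the upper half-disc with center $a$ and radius $R$. We have shown that $|g-F(a)|\le CJ^{-1/16}$ on its arc, and the same bound holds on its diameter. The residue theorem yields
$$\sum_{|z_j-a|<R}m_j=\oint_\Gamma\{g(\zeta)-F(a)\}\,d\zeta\le C\ell J^{-1/16}.$$
Finally, $O(1/\ell)$ discs of radius $\ell$ with centers in $A$ cover all narrow $z_j$. Summing over these discs proves the lemma. $\square$

**Completion of the proof.** Now let $E=\{x\in A:|x-x_0|\ge J^{-1/48}\}$, and consider $\int_Eg(x)(x-x_0)^{-2}dx$. By Lemma 2, the narrow indices contribute at most $CJ^{-1/16}J^{1/24}=CJ^{-1/48}$.

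For any other index, $|x-z_j|\ge\max(\ell/2,|x-\operatorname{Re}z_j|)$ on $A$, so $\int_E|x-z_j|^{-2}dx\le8/\ell$. Also $\int_E(x-x_0)^{-2}dx\le2/\ell$ for large $J$. By (S.3), these indices together contribute at most $20\epsilon/\ell$. Since $F\le g+\epsilon$,
$$\int_E\frac{F(x)}{(x-x_0)^2}\,dx\le\frac{22\epsilon}{\ell}+CJ^{-1/48}.$$

The left side is at least $\frac14\int_EF$, which tends to $\frac14\int_AF>0$. Hence $\epsilon\ge c\ell$, uniformly in $g$, and (a) follows.

For $F(x)=|x|$ and $x_0=0$, the left side equals $\frac1{24}\log J+2\log\kappa$. Hence $\epsilon\ge c\ell\log J$, which is (b). $\square$
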